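# LLM Judges on a Budget: Matching the Best Adaptive Policy on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge returns a random score, so each prompt-response pair must be queried repeatedly. Given $B$ queries and $K$ pairs, how small can the worst-case error of the estimated mean scores be made? Existing algorithms allocate queries by variance and reach an error of order $\sqrt{\bar\sigma^2\log K/n}$, where $n=B/K$ and $\bar\sigma^2$ is the average variance.

We answer the question instance by instance, for any rubric with $m$ levels. Our benchmark is the best adaptive policy that knows all $K$ score distributions and lacks only their labels. One algorithm, with no such knowledge, matches the error that this benchmark attains with budget $(1-\gamma)B$. The leading constant is one, and the additive regret is
$$O\left(\sqrt{\frac{\bar\sigma^2m\log n}{\gamma n}}+\frac{m\log n}{\gamma n}\right),$$
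however large $K$ is. Lower bounds show that both the factor $m\log n$ and some budget slack are necessary. For pairs drawn from a population and $B=\beta K\log K$, we also find the exact limiting error. It is governed by Kullback–Leibler divergences, and the optimal allocation can be the reverse of the variance-proportional one.

## 1 Introduction

Suppose a judge model grades a large collection of responses on a scale from 0 to 4. Repeated calls give different grades, every call costs money, and every response needs an accurate mean grade. Saha, Wagde and Kveton (2026) posed this as the problem of minimizing the expected worst-case error under a query budget. Their algorithms ROBIN and ROBIN-HOOD query each pair roughly in proportion to its variance.

Their results leave open what the optimal error is, and variances do not determine it. Suppose half of the pairs always receive score 0, and the rest receive 0 or 1 with equal probability. A pair of the second kind reveals itself at its first 1, after two queries on average. The others need about $\log_2K$ queries each, to make sure that no pair of the second kind is hiding among them. So about $\frac K2\log_2K$ queries recover every mean exactly, and almost all of them go to the pairs with *zero* variance.

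This strategy uses knowledge of which score distributions occur. Each collection has its own structure of this kind, which may involve rare types, overlapping types, or information in the shape of a histogram. We ask whether one algorithm can exploit all such structure without being told about it.

**Informal Problem Statement.** Find one policy whose worst-case error, on every collection of $K$ pairs, is close to that of the best policy designed for that collection.

**Contributions.**

- **(C1). Problem Formulation.** We compare against all adaptive policies and estimators that know the score distributions up to relabeling (Sec. 2).
- **(C2). Exact Optimal Error.** For any population of score distributions, we determine the limiting optimal error at budget $\beta K\log K$ (Theorem 2). It is attainable without knowing the population (Corollary 7).
- **(C3). Algorithm Design and Analysis.** Our main result is that the algorithm CENSUS matches the benchmark on every finite instance, with leading constant one and regret independent of $K$. It also certifies its error with simultaneous confidence intervals (Theorem 3).
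- **(C4). Lower Bounds.** Against the benchmark with half the budget, the minimax regret has order $\sqrt{\min\{m\log n,\log K\}/n}$, for $m\ge3$ and large $n$ and $K$. With no budget slack, the regret cannot vanish uniformly in $K$ when $m\ge5$ (Theorem 8).

**Related Work.** Lee et al. (2026) extend Saha et al. to bounded scores and several judges. For the worst-case error, their local minimax lower bound matches the variance rate up to a factor $\sqrt{\log K}$. Our results concern this factor, which for large $K$ can separate constant error from exact recovery. Variance-based allocation for mean squared errors is studied by Antos et al. (2008), Carpentier et al. (2011) and Aznag et al. (2026).

Benchmarks that know the unlabeled instance come from compound decision theory (Robbins, 1951; Hannan and Robbins, 1955; Greenshtein and Ritov, 2009) and instance-optimal learning (Valiant and Valiant, 2016). Those works use fixed designs and additive losses. Adusumilli et al. (2026) study empirical Bayes estimation after adaptive sampling, with the design taken as given. For best-arm identification, a benchmark averaged over relabelings was recently characterized up to constant factors (Aronow et al., 2026; Yao et al., 2026).

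With two known score distributions, our problem becomes one of noisy queries or sequential sparse recovery (Feige et al., 1994; Malloy and Nowak, 2014; Gu et al., 2025). We borrow two ideas from that literature. One is that verification costs only the logarithm of the number of exceptional items. The other, due to Feige et al., is to analyze a policy by giving it the first $t$ samples of every item and letting any further query reveal that item. In our setting the distributions are unknown and may all differ.

## 2 Problem Setup

**Notation.** Let $[K]=\{1,\dots,K\}$. We write $s(P)$ for the mean of $P$, $\mathbf e_v$ for the point mass at $v$, and $|I|$ for the length of an interval, with $|\emptyset|=0$. The universal constant $C$ may change from line to line. Numbered constants are universal and fixed.

**Problem Setting.** The judge uses a rubric $\mathcal V\subset[0,1]$ with $m\ge2$ levels. Queries to pair $i$ return independent draws from an unknown distribution $P_i$ on $\mathcal V$, with mean $s_i$ and variance $\sigma_i^2$. An *instance* is a list $\nu=(P_1,\dots,P_K)$. We put $\bar\sigma^2=\frac1K\sum_i\sigma_i^2$.

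**Budget Constraint.** A *policy with budget $b$* makes at most $b$ queries and outputs estimates $\hat s_1,\dots,\hat s_K\in[0,1]$. It may be adaptive and randomized, and its estimates need not be sample means. Our own budget is an integer $B$ with $n=B/K\ge2$.

### 2.1 Objective and Performance Metric

The worst-case estimation error is $\mathrm{WCE}=\max_i|\hat s_i-s_i|$.

**Definition 1 (Optimal Error of an Instance).** $\mathrm{OPT}(\nu,b)$ is the infimum of $\mathbb E[\mathrm{WCE}]$ over all policies with budget $b$, when the pairs are presented in uniformly random order. The policy may depend on $\nu$ in any way.

The shuffle only prevents a policy from writing down the answer in advance. Every policy that treats the labels symmetrically has expected error at least $\mathrm{OPT}(\nu,b)$ on $\nu$.

**Objective.** Without knowing $\nu$, approach $\mathrm{OPT}(\nu,B-Kd)$ using budget $B$. The slack $d$ is the number of extra queries per pair.

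## 3 Warm-Up: Optimal Allocation with a Known Population

In this section $P_1,\dots,P_K$ are drawn independently from a known law $\mu$ on the distributions over $\mathcal V$. Let $S$ be its support. Let $\mathrm{Bayes}_K(\beta)$ be the least expected WCE of a policy with budget $\beta K\log K$.

### 3.1 Policy Description

Fix a tolerance $\varepsilon$. Query each pair until some interval of half-width $\varepsilon$ contains its mean with posterior probability at least $1-1/(K\log K)$, and report the midpoint. The cost of this rule is governed by
$$D_\varepsilon(P)=\sup_{c\in[0,1]}\ \inf\big\{\mathrm{KL}(P\|Q):Q\in S,\ |s(Q)-c|>\varepsilon\big\},$$
where $\inf\emptyset=\infty$. Rates of this form are familiar in sequential testing at small error probabilities (Chernoff, 1959; Degenne and Koolen, 2019). Here only alternatives that occur in the population count.

Pinsker's inequality gives $D_\varepsilon\ge2\varepsilon^2$. Define the nonincreasing functions
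$$T(\varepsilon)=\int\frac{\mu(dP)}{D_\varepsilon(P)},\qquad \varepsilon^*(\beta)=\inf\{\varepsilon>0:T(\varepsilon)\le\beta\}.$$

### 3.2 Performance Analysis

**Theorem 2 (Exact Optimal Error).** For every $\mu$ and every continuity point $\beta>0$ of $\varepsilon^*$,
$$\lim_{K\to\infty}\mathrm{Bayes}_K(\beta)=\varepsilon^*(\beta).$$

*Proof Sketch.* After $t$ queries, the posterior probability of an error larger than $\varepsilon$ on pair $i$ is about $e^{-tD_\varepsilon(P_i)}$. These probabilities must have a bounded sum, so pair $i$ needs about $\log K/D_\varepsilon(P_i)$ queries. The full proof is in App. A. ∎

**Remark 1 (Comparison with Variance Allocation).** In the example of Sec. 1, take $\varepsilon<1/4$. Then $D_\varepsilon=\log2$ for the constant pairs and $D_\varepsilon=\infty$ for the others. The optimal error drops from $1/4$ to $0$ at $\beta=1/(2\log2)$. At that threshold, the pairs of maximal variance need a vanishing share of the budget.

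## 4 Main Algorithm: Near-Optimal Allocation with an Unknown Population

We now let $\nu$ be an arbitrary fixed instance. A single misjudged pair can determine the WCE, so the algorithm must account for types too rare to appear in any subsample.

### 4.1 CENSUS: Algorithm Description

We use median elimination (Even-Dar et al., 2006). Given $k$ arms with rewards in $[0,1]$ and $\alpha\le1/2$, it uses $O(k\epsilon^{-2}\log(1/\alpha))$ pulls and, with probability at least $1-\alpha$, finds an arm whose mean is within $\epsilon$ of the largest. Applying it to the scores and their reflections, and then estimating the two selected means, gives the following.

**Fact A.** There is $C_0\ge1$ with this property. Given $\lambda\ge1$ and $k$ pairs whose means have minimum $l$ and maximum $u$, at most $C_0kn^2\lambda$ queries yield $\hat l\in[l-\frac1n,l]$ and $\hat u\in[u,u+\frac1n]$ with probability at least $1-e^{-\lambda}$.

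Let $\mathcal X_t$ be the set of histograms of $t$ scores, so $|\mathcal X_t|\le(t+1)^m$. Let $\bar r=\lceil\log_2K\rceil+1$. For each *depth* $t\in\{0,\dots,B\}$ and *level* $r\in[\bar r]$, set
$$\omega_{t,r}=\frac{2^{-r}}{(t+1)(t+2)},\qquad \lambda_{t,r}=\log\frac{4(t+1)^m}{\delta\,\omega_{t,r}},\qquad w_{t,r}=\frac{t+C_0n^2\lambda_{t,r}}{\omega_{t,r}}.$$

> **Algorithm 1: CENSUS**
>
> 1. **Input:** $K$, $B$, $m$ and a failure probability $\delta\in(0,1)$.
> 2. **Phase 1 (Survey).** For each $(t,r)$:
>    - Draw $\lfloor K/w_{t,r}\rfloor$ pairs uniformly with replacement.
>    - Query each draw $t$ times, and group the draws by their histogram $x\in\mathcal X_t$.
>    - Apply Fact A with $\lambda_{t,r}$ to each nonempty group, obtaining $\hat l_{t,r}(x)$ and $\hat u_{t,r}(x)$. For empty groups set $\hat l_{t,r}(x)=+\infty$ and $\hat u_{t,r}(x)=-\infty$.
> 3. **Phase 2 (Greedy Allocation).** Repeat $B-K$ times: query a pair whose current interval, defined in (1), is longest.
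> 4. **Output:** the final intervals $I_i$ and their midpoints (or $1/2$ if empty).

Phase 1 uses at most $K\sum_{t,r}\omega_{t,r}\le K$ queries, so the budget is respected.

Let $X_{i,1},X_{i,2},\dots$ be the Phase 2 scores of pair $i$, and let $H_i(t)$ be the histogram of the first $t$. For $g\ge2$, let $\bar X$ and $\hat V$ be the mean and unbiased sample variance of the *block* $X_{i,t+1},\dots,X_{i,t+g}$. Put
$$\rho=\sqrt{\frac{2\hat V\ell}{g}}+\frac{7\ell}{3(g-1)},\qquad \ell=\lambda_{t,r}+\log(2w_{t,r}g^2),$$
$$J_i(t,r,g)=\Big[\min\{\hat l_{t,r}(H_i(t)),\ \bar X-\rho\},\ \ \max\{\hat u_{t,r}(H_i(t)),\ \bar X+\rho\}\Big].$$
After $N$ queries in Phase 2, the interval of pair $i$ is
$$I_i(N)=[0,1]\cap\bigcap_{r\in[\bar r],\ g\ge2,\ t+g\le N}J_i(t,r,g).\tag{1}$$

**Key Algorithmic Ideas.** The survey records the range of means among sampled pairs with a given histogram. On average only $O(w_{t,r})$ pairs with that histogram fall outside the range, whatever $K$ is. The block interval needs to protect only these exceptions, so $\ell$ contains $\log w_{t,r}$ in place of $\log K$. Phase 2 keeps the greedy rule of ROBIN, with interval length as the measure of uncertainty. The running time is polynomial in $B$ and $m$.

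### 4.2 Performance Analysis of Algorithm 1

**Theorem 3 (Performance Analysis of CENSUS).** Let $0<d\le n$ and $\Lambda=m\log n+\log(1/\delta)$. Let $\nu$ be any instance. Let $\pi$ be any policy with budget $B-Kd$, possibly depending on $\nu$, run on the shuffled pairs. The two policies can be run on one probability space so that, with probability at least $1-\delta$, we have $s_i\in I_i$ for all $i$ and
$$\mathrm{WCE}(\mathrm{CENSUS})\le\max_i\frac{|I_i|}2\le\mathrm{WCE}(\pi)+C\left(\sqrt{\frac{\bar\sigma^2\Lambda}{d}}+\frac\Lambda d\right).$$
In particular, with $\delta=1/n$,
$$\mathbb E[\mathrm{WCE}(\mathrm{CENSUS})]\le\mathrm{OPT}(\nu,B-Kd)+C\left(\sqrt{\frac{\bar\sigma^2m\log n}{d}}+\frac{m\log n}{d}\right).\tag{2}$$

The algorithm does not use $d$, so (2) holds for all $d$ at once.

*Proof Sketch.* For $x\in\mathcal X_t$, define
$$p_i(x)=\mathbb P(H_i(t)=x),\qquad F(x)=\sum_ip_i(x),\qquad W(x,v)=\sum_{i:\,s_i\ge v}p_i(x).$$
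Let $u_{t,r}(x)$ and $l_{t,r}(x)$ be the true largest and smallest means in survey group $x$. They equal $-\infty$ and $+\infty$ if the group is empty. The first lemma is a rank argument of the kind used for tolerance limits (Wilks, 1941).

**Lemma 4 (Rank of the Survey Maximum).** With $u=u_{t,r}(x)$ and $w=w_{t,r}$,
$$\text{(a)}\ \ \mathbb E\sum_{i:\,s_i>u}p_i(x)\le w,\qquad\text{(b)}\ \ \mathbb E\left[\mathbf 1(u>-\infty)\min\Big\{1,\frac1{W(x,u)}\Big\}\right]\le\frac2{\sqrt w}.$$

Part (a) gives validity of the intervals.

**Lemma 5 (Coverage).** With probability at least $1-3\delta/4$, every use of Fact A succeeds and $s_i\in I_i(N)$ for all $i$ and $N$.

The main step is to show that the survey ranges also constrain $\pi$. Let the $j$-th query of $\pi$ to pair $i$ return $X_{i,j}$. Write $\tau_i$ for its number of queries to that pair, $c_i$ for its estimate, and $\mathcal E=\mathrm{WCE}(\pi)$.

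**Lemma 6 (Indistinguishable Pairs).** For all $t$, $x\in\mathcal X_t$ and $v\in\mathbb R$,
$$\mathbb E\,\#\{i:\tau_i=t,\ H_i(t)=x,\ c_i+\mathcal E<v\}\le F(x)\min\Big\{1,\frac1{W(x,v)}\Big\}.$$

This holds although $\pi$ knows the instance and can count the exceptional pairs it has found. Combined with Lemma 4(b), it shows that the survey range at the histogram where $\pi$ stops lies inside $[c_i-\mathcal E,c_i+\mathcal E]$, apart from an expected fraction $O(2^{-r/2})$ of the pairs.

One short additional block per pair therefore gives intervals of half-width close to $\mathcal E$. Greedy allocation does at least as well as this allocation. The full proof is in App. B. ∎

**Corollary 7 (The Population Need Not Be Known).** In the setting of Theorem 2, CENSUS with $B=\lfloor\beta K\log K\rfloor$ and $\delta=1/n$ satisfies $\mathbb E[\mathrm{WCE}]\to\varepsilon^*(\beta)$.

*Proof.* A policy that knows $\mu$ is allowed in Definition 1, and shuffling preserves the law of an i.i.d. instance. Average (2) over $\nu$, with $d=\gamma n$ for a fixed $\gamma\in(0,1/2)$. This gives
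$$\mathrm{Bayes}_K(\beta)\le\mathbb E[\mathrm{WCE}]\le\mathrm{Bayes}_K((1-2\gamma)\beta)+o(1).$$
Apply Theorem 2, and let $(1-2\gamma)\beta$ increase to $\beta$ through continuity points. ∎

**Remark 2 (The Variance Rate Is Retained).** With probability at least $1-\delta$, CENSUS also has $\mathrm{WCE}\le C(\sqrt{\bar\sigma^2L/n}+L/n)$, where $L=\log(B/\delta)$. This is shown at the end of App. B.

## 5 Lower Bounds

**Theorem 8 (Price of an Unknown Population).** There are universal constants $c_0,N_0>0$ such that the following hold for the rubric $\{0,\frac1{m-1},\dots,1\}$.

(a) Let $m\ge3$, $K\ge N_0$ and $n\ge\max\{N_0,m^8\}$. Every policy with budget $B$ has an instance $\nu$ on which
$$\mathbb E[\mathrm{WCE}]\ge\mathrm{OPT}(\nu,B/2)+c_0\sqrt{\frac{\min\{m\log n,\log K\}}n}.$$

(b) Let $m\ge5$ and $\max\{N_0,m^8\}\le d\le n/4$. Let $K$ be even and sufficiently large in terms of $n$. Every policy with budget $B$ has an instance $\nu$ on which
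$$\mathbb E[\mathrm{WCE}]\ge\mathrm{OPT}(\nu,B-Kd)+c_0\sqrt{\frac{m\log d}d}.$$

*Proof Sketch.* We form up to $n^{\Omega(m)}$ groups of pairs, with equal means but recognizably different histograms. Some groups hide one pair with a shifted mean. The benchmark knows which groups do, and searches each until it succeeds. A policy without this knowledge must rule out a hidden pair in all the other groups. For (b), we add a second task that consumes all but $O(d)$ queries per pair. The full proof is in App. C. ∎

Uniform allocation has $\mathbb E[\mathrm{WCE}]\le\sqrt{\log(2K)/(2\lfloor n\rfloor)}$ by Hoeffding's lemma. Together with (2), this shows that **the rate in (a) is the minimax regret, up to universal constants**.

Part (b) shows that the dependence on $d$ in (2) is optimal in the worst case, up to replacing $\log n$ by $\log d$. Since $\mathrm{OPT}(\nu,B)\le\mathrm{OPT}(\nu,B-Kd)$, fixing $d$ also shows that regret against the full budget cannot vanish uniformly in $K$.

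## 6 Conclusions

For a finite rubric, $O(m\log n/\eta^2)$ extra queries per pair replace complete knowledge of the unlabeled instance, up to additive error $\eta$. This cost does not grow with the number of pairs.

The results are theoretical, and the constants have not been optimized. The regret falls below the usual union-bound rate when $\log K$ is large compared with $m\log n$. Within its range, Theorem 8(a) shows that no algorithm improves on that rate otherwise.

**Future Directions.** It would be useful to have a practical version of CENSUS that reuses its survey queries. Our analysis relies on the histogram being a finite sufficient statistic, so continuous parametric scores need a further argument. The minimax regret for binary rubrics also remains open.

## References

- K. Adusumilli, J. Gu, J. Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- A. Antos, V. Grover, C. Szepesvári (2008). Active learning in multi-armed bandits. *ALT*.
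- P. M. Aronow, N. Kallus, P. Lopatto (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- A. Aznag, R. Cummings, A. N. Elmachtoub (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- R. Degenne, W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- E. Even-Dar, S. Mannor, Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- E. Greenshtein, Y. Ritov (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes* 57.
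- Y. Gu, X. Li, Y. Xu (2025). Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.
- J. Hannan, H. Robbins (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.
- J. Lee, S. Kim, Y. Jedra, A. Proutière, S.-Y. Yun (2026). Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362.
- M. Malloy, R. Nowak (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory* 60.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- H. Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- A. Saha, A. Wagde, B. Kveton (2026). LLM-as-Judge on a budget. arXiv:2602.15481.
- G. Valiant, P. Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.
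- S. S. Wilks (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.
- J. Yao, J. Zhao, X. Zhou (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

# Supplementary Material

## A Appendix for Sec. 3

The function $D_\varepsilon$ is upper semicontinuous on each open face of the simplex, hence measurable. For one pair, let $e_\varepsilon(t)$ be the minimum over $c\in[0,1]$ of the posterior probability, given its first $t$ scores, that its mean is more than $\varepsilon$ from $c$.

### A.1 Posterior Decay

**Lemma 9.** Let $P\sim\mu$ and let the scores be drawn from $P$. Fix $\gamma>0$ and $\varepsilon'>\varepsilon>0$. Almost surely:

(i) if $D_\varepsilon(P)<\infty$, then $\inf_{t\ge0}e_\varepsilon(t)e^{t(D_\varepsilon(P)+\gamma)}>0$;

(ii) $\liminf_{t\to\infty}-\frac1t\log e_{\varepsilon'}(t)\ge D_\varepsilon(P)$.

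*Proof.* Almost surely $P\in S$, and the empirical laws $\hat P_t$ converge to $P$ and are supported inside $\operatorname{supp}P$. The posterior has density $e^{-t\mathrm{KL}(\hat P_t\|Q)}/z_t$ with respect to $\mu$, where $z_t\le1$. If its first argument is restricted to laws supported inside $\operatorname{supp}P$, then KL is jointly continuous at each point $(P,Q)$ where it is finite.

(i) For each $c$, choose $Q_c\in S$ with $|s(Q_c)-c|>\varepsilon$ and $\mathrm{KL}(P\|Q_c)<D_\varepsilon(P)+\gamma$. By continuity, there are neighborhoods $U_c$ of $Q_c$ and $O_c$ of $c$, and a time $t_c$, such that
$$|s(Q)-c'|>\varepsilon,\qquad\operatorname{supp}Q\supseteq\operatorname{supp}P,\qquad\mathrm{KL}(\hat P_t\|Q)<D_\varepsilon(P)+\gamma$$
for all $Q\in U_c$, $c'\in O_c$ and $t\ge t_c$. Each $\mu(U_c)$ is positive, and finitely many $O_c$ cover $[0,1]$. Hence $e_\varepsilon(t)$ is positive for every $t$. For large $t$, it is at least a positive constant times $e^{-t(D_\varepsilon(P)+\gamma)}$.

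(ii) Continuity at $(P,P)$ and $P\in S$ give $z_t\ge e^{-o(t)}$. For any $c$, the set $\Gamma=\{Q\in S:|s(Q)-c|\ge\varepsilon'\}$ is compact, and
$$e_{\varepsilon'}(t)\le z_t^{-1}\exp\Big(-t\inf_{Q\in\Gamma}\mathrm{KL}(\hat P_t\|Q)\Big).$$
By joint lower semicontinuity of KL, the lower limit of this infimum is at least $\inf_{Q\in\Gamma}\mathrm{KL}(P\|Q)$. Every $Q\in\Gamma$ has $|s(Q)-c|>\varepsilon$. Taking the supremum over $c$ proves (ii). ∎

### A.2 Proof of Theorem 2

**Upper bound.** Take $0<\beta'<\beta$ and $\varepsilon'>\varepsilon>\varepsilon^*(\beta')$, so that $T(\varepsilon)<\beta$. Query each pair until $e_{\varepsilon'}(t)\le1/(K\log K)$, and report a minimizing $c$. If this has not happened after $\lceil\varepsilon^{-2}\log K\rceil$ queries, stop and report the sample mean.

By Hoeffding's inequality and a union bound, $\mathbb P(\mathrm{WCE}>\varepsilon')\le1/\log K+2/K$.

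The query counts $N_i$ are i.i.d., and $N_i/\log K$ is bounded. Lemma 9(ii) gives $\limsup_KN_1/\log K\le1/D_\varepsilon(P_1)$ almost surely. The reverse Fatou lemma then gives $\limsup_K\mathbb EN_1/\log K\le T(\varepsilon)<\beta$. By Chebyshev's inequality, the budget is exceeded with probability $o(1)$, and in that case we abort.

Thus $\limsup_K\mathrm{Bayes}_K(\beta)\le\varepsilon'$. Let $\varepsilon'\downarrow\varepsilon^*(\beta')$ and then $\beta'\uparrow\beta$.

**Lower bound.** Take $0<\varepsilon<\varepsilon^*(\beta)$, so that $T(\varepsilon)>\beta$. Choose $\gamma\in(0,1)$ so small that
$$\theta_i=\frac{1-\gamma}{D_\varepsilon(P_i)+\gamma}\in[0,1/\gamma]$$
has mean larger than $\beta$. Draw an infinite score sequence for each pair in advance, and write $e_i(t)$ for $e_\varepsilon(t)$ of pair $i$. Let $\xi_i>0$ be the infimum in Lemma 9(i), with $\xi_i=1$ if $D_\varepsilon(P_i)=\infty$.

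The variables $(\theta_i,\xi_i)$ are i.i.d., with a law that does not depend on $K$. So there are $\xi,\kappa>0$ such that, with probability $1-o(1)$,
$$\sum_i\theta_i\mathbf 1(\xi_i\ge\xi)\ge(\beta+\kappa)K.$$
Consider any policy, with query counts $N_i$. The pairs with $N_i\ge\theta_i\log K$ contribute at most $\beta K$ to this sum. Hence at least $\gamma\kappa K$ pairs have both $\xi_i\ge\xi$ and $N_i<\theta_i\log K$. Each of these has $e_i(N_i)\ge\xi K^{\gamma-1}$.

Given the transcript, the $P_i$ are independent with their individual posteriors. Therefore
$$\mathbb P(\mathrm{WCE}\le\varepsilon)\le\mathbb E\prod_i(1-e_i(N_i))\le e^{-\gamma\kappa\xi K^\gamma}+o(1),$$
uniformly over policies. Let $\varepsilon\uparrow\varepsilon^*(\beta)$. ∎

## B Appendix for Sec. 4

We draw the infinite table $(X_{i,j})$ in advance. The table, Phase 1, the shuffle, and the random seed of $\pi$ are independent. Every statement about upper endpoints has a counterpart for lower endpoints, by the reflection $v\mapsto1-v$.

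**Fact B** (Maurer and Pontil, 2009, Theorems 4 and 10, and Bernstein's inequality). Take $g\ge2$ i.i.d. scores in $[0,1]$ with mean $s$ and variance $\sigma^2$. For $y>0$, each of the events
$$s-\bar X>\sqrt{\frac{2\hat Vy}g}+\frac{7y}{3(g-1)},\qquad|\bar X-s|>\sigma\sqrt{\frac{2y}g}+\frac{2y}{3g}$$
has probability at most $2e^{-y}$. The event $\sqrt{\hat V}>\sigma+\sqrt{2y/(g-1)}$ has probability at most $e^{-y}$.

### B.1 Proof of Lemma 4

Let $k=\lfloor K/w\rfloor$. Give each survey draw a value equal to its true mean if its histogram is $x$, and to $-\infty$ otherwise. Then $u$ is the maximum of $k$ i.i.d. values.

(a) The left side is $K$ times the probability that one further independent value strictly exceeds $u$. By symmetry, it is at most $K/(k+1)\le w$.

(b) For $z>0$, let $A_z=\{i:W(x,s_i)\le z\}$. Considering a member of $A_z$ with the least mean shows that $\sum_{i\in A_z}p_i(x)\le z$. If $u>-\infty$ and $W(x,u)\le z$, then some draw lies in $A_z$ and has histogram $x$. This has probability at most $kz/K\le z/w$. So the expectation in (b) is at most
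$$\int_0^1\min\Big\{1,\frac1{wy}\Big\}\,dy=\frac{1+\log w}w\le\frac2{\sqrt w}.\qquad∎$$

### B.2 Proof of Lemma 5

Some use of Fact A fails with probability at most $\sum_{t,r}(t+1)^me^{-\lambda_{t,r}}\le\delta/4$.

If none fails, then $s_i$ lies above $J_i(t,r,g)$ only when both
$$s_i>u_{t,r}(H_i(t))\qquad\text{and}\qquad s_i>\bar X+\rho.$$
These two events are independent. By Lemma 4(a), the probabilities of the first sum over $i$ to at most $(t+1)^mw_{t,r}$. By Fact B, the second has probability at most $2e^{-\ell}=e^{-\lambda_{t,r}}/(w_{t,r}g^2)$. A union bound over $i,t,r,g$ gives
$$\sum_{t,r}(t+1)^me^{-\lambda_{t,r}}\sum_{g\ge2}g^{-2}\le\delta/4.$$
The lower endpoints contribute another $\delta/4$. ∎

### B.3 Proof of Lemma 6

Call the shuffled positions seen by $\pi$ *slots*. Let $A=\{i:H_i(t)=x\}$, and let $\mathcal S$ be the set of slots holding these pairs. Condition on the following information, denoted $\mathcal F$:

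- the seed of $\pi$ and the first $t$ scores in every slot;
- the identity of the pair in every slot outside $\mathcal S$;
- the tail $(X_{i,j})_{j>t}$ of every pair $i$, indexed by pair.

This determines $A$ and $\mathcal S$. Under every bijection from $\mathcal S$ to $A$, the recorded first $t$ scores in $\mathcal S$ have the same probability, namely $\prod_{i\in A}\prod_{a\in\mathcal V}P_i(a)^{x_a}$. The tails are independent of the shuffle and of the first $t$ scores. So, given $\mathcal F$, the bijection is uniform.

Now list the slots of $\mathcal S$. Run $\pi$, and append a slot when it is about to receive its $(t+1)$-th query. When $\pi$ stops, append the remaining slots in decreasing order of their estimates, breaking ties by slot index.

Each next slot on the list is determined by $\mathcal F$ and the identities in the earlier slots, because these determine every score that $\pi$ has seen so far. Hence the identities along the list form a uniformly random ordering of $A$.

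The slots of $\mathcal S$ with at most $t$ queries and an estimate below $v-\mathcal E$ form a suffix of the list. This suffix contains every pair counted in the lemma. Each pair in it satisfies $s_i\le c_i+\mathcal E<v$. So the count is at most the length of the longest suffix whose means are all below $v$.

Let $h$ and $f$ be the numbers of pairs in $A$ with $s_i\ge v$ and $s_i<v$, respectively. Each of the latter comes after all of the former with probability $1/(h+1)$. The longest such suffix thus has conditional expected length $f/(h+1)$.

Finally, $f$ and $h$ depend on disjoint rows of the table, so they are independent, and $\mathbb Ef\le F(x)$. Since $h$ is a sum of independent indicators with total mean $W=W(x,v)$,
$$\mathbb E\frac1{h+1}=\int_0^1\mathbb Ez^h\,dz\le\int_0^1e^{-W(1-z)}\,dz\le\min\{1,1/W\}.\qquad∎$$

### B.4 Proof of Theorem 3

**Step 1: choosing a level for each pair.** Call pair $i$ *$r$-bad* if
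$$u_{\tau_i,r}(H_i(\tau_i))>c_i+\mathcal E\qquad\text{or}\qquad l_{\tau_i,r}(H_i(\tau_i))<c_i-\mathcal E.$$
The survey is independent of the run of $\pi$. Condition on it, apply Lemma 6 with $v=u_{t,r}(x)$ to each nonempty group, and average using Lemma 4(b). Do the same for the lower endpoints. Since $\sum_{x\in\mathcal X_t}F(x)=K$ and $w_{t,r}\ge2^r(t+1)^3$,
$$\mathbb E\,\#\{r\text{-bad pairs}\}\le\sum_t\frac{4K}{\sqrt{w_{t,r}}}\le12K\,2^{-r/2}.$$
At level $\bar r$ the survey is empty, so no pair is $\bar r$-bad. Let $r_i$ be the least level at which $i$ is not bad. A pair with $r_i=r\ge2$ is $(r-1)$-bad, so
$$\mathbb E\sum_i2^{r_i/4}\le CK.\tag{3}$$

**Step 2: choosing a block for each pair.** Fix $\eta\in[1/n,1]$ and set
$$a_i=\frac{\sigma_i^2}{\eta^2}+\frac1\eta\in[1,n^2],\qquad\Lambda_i=\lambda_{\tau_i,r_i}+\log n.$$
Condition on the survey, the shuffle, the seed, and all scores read by $\pi$. This determines $\tau_i$ and $r_i$. The unread scores of pair $i$ remain i.i.d. with law $P_i$.

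For an integer $y\ge1$, consider the block with $t=\tau_i$, $r=r_i$ and length
$$g=g_i(y)=\lceil C_1a_i(\Lambda_i+y)\rceil,$$
where $C_1\ge2$ is chosen below. The definitions give $\log w_{t,r}\le C\Lambda_i$ and $\log g\le\log(2C_1)+2\log n+\Lambda_i+y$. Therefore
$$\frac{\ell+y}g\le\frac\kappa{a_i},\qquad\text{where }\kappa=\frac{C(1+\log C_1)}{C_1}$$
and $C$ does not depend on $C_1$. By the last two bounds of Fact B, with conditional probability at least $1-3e^{-y}$,
$$|\bar X-s_i|+\rho\le C\left(\sigma_i\sqrt{\frac{\ell+y}g}+\frac{\ell+y}g\right)\le C(\sqrt\kappa+\kappa)\,\eta.$$
Fix $C_1$ so large that the right side is at most $\eta$.

Let $y_i$ be the least $y$ for which $|\bar X-s_i|+\rho\le\eta$, and put $g_i=g_i(y_i)$. Then $\mathbb P(y_i>y)\le3e^{-y}$, so $\mathbb Ee^{y_i/2}\le C$. Set $Y_i=2^{r_i/4}+e^{y_i/2}$. By (3) and Markov's inequality, with probability at least $1-\delta/4$,
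$$\sum_iY_i\le CK/\delta.\tag{4}$$

**Step 3: the total cost.** The definition of $\lambda_{t,r}$ gives
$$g_i\le Ca_i\big[m\log(\tau_i+2)+\log Y_i+\log(n/\delta)\big].$$
Let $a_+=\sum_ia_i=K(\bar\sigma^2/\eta^2+1/\eta)$. Since $\sigma_i^2\le1/4$, we have $a_i/a_+\le(1+\frac1{4\eta})/K\le n/K$. By Jensen's inequality, any positive numbers $z_i$ satisfy
$$\sum_ia_i\log z_i\le a_+\log\Big(\frac nK\sum_iz_i\Big).$$
Apply this to $z_i=\tau_i+2$, whose sum is at most $K(n+2)$, and to $z_i=Y_i$. On the event (4), we obtain $\sum_ig_i\le C_2a_+\Lambda$ for a universal $C_2\ge1$.

Now choose
$$\eta=\sqrt{\frac{4C_2\bar\sigma^2\Lambda}d}+\frac{4C_2\Lambda}d.$$
Since $\Lambda\ge1$ and $d\le n$, we have $\eta\ge1/n$. If $\eta>1$, the first claim of the theorem follows from Lemma 5 alone. Otherwise $d\ge4$ and $C_2a_+\Lambda\le Kd/2$. So the counts $N_i=\tau_i+g_i$ satisfy
$$\sum_iN_i\le B-Kd/2\le B-K.\tag{5}$$

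**Step 4: the greedy rule.** Work on the intersection of (4) and the event of Lemma 5, which has probability at least $1-\delta$. Pair $i$ is not $r_i$-bad, the survey endpoints have error at most $1/n\le\eta$, and $|s_i-c_i|\le\mathcal E$. Therefore
$$I_i(N_i)\subseteq J_i(\tau_i,r_i,g_i)\subseteq[c_i-\mathcal E-\eta,\ c_i+\mathcal E+\eta].$$

Suppose that some final interval $I_j$ is longer than $2(\mathcal E+\eta)$. Intervals only shrink, so every Phase 2 query went to a pair $i$ whose interval was longer than this. At that moment, pair $i$ had received fewer than $N_i$ queries.

Thus every pair $i$ ends with at most $N_i$ queries, and pair $j$ ends with fewer than $N_j$. This contradicts (5), because Phase 2 makes $B-K$ queries. So $\max_i|I_i|/2\le\mathcal E+\eta$, which proves the first claim.

For (2), take $\delta=1/n$, bound the WCE by 1 on the failure event, and take the infimum over $\pi$. ∎

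**Proof of Remark 2.** Repeat Steps 2–4 with $\tau_i=0$, $r_i=\bar r$, $d=n$ and $Y_i=e^{y_i/2}$. Now $\Lambda_i\le CL$, so $\sum_ig_i\le Ca_+L$, and $\eta$ can be chosen with $L$ in place of $\Lambda$. The survey at level $\bar r$ is empty, so $J_i(0,\bar r,g_i)\subseteq[s_i-\eta,s_i+\eta]$. ∎

## C Appendix for Sec. 5

### C.1 A Hard Population

**Lemma 10.** Under the conditions of Theorem 8(a), there are a prior on instances and a number $\eta\le1/8$, of order $\sqrt{\min\{m\log n,\log K\}/n}$, such that:

(i) every policy with budget $Kn$ has $\mathrm{WCE}\ge\eta/2$ with probability at least $15/16$ under the prior;

(ii) every $\nu$ in the support of the prior has $\mathrm{OPT}(\nu,Kn/2)\le\eta/16$.

*Proof.* **Construction.** The *folded score* $|v-\frac12|$ takes $m'=\lceil m/2\rceil$ values, and $m/4\le m'-1\le m/2$. Let $q=\lfloor n^{1/4}\rfloor$. The number of laws of the folded score whose probabilities are multiples of $1/q$ is
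$$\binom{q+m'-1}{m'-1}\ge\Big(\frac q{m'-1}\Big)^{m'-1}\ge n^{m/32}.$$
Set
$$k=\big\lfloor\min\{n^{m/32},\sqrt K\}\big\rfloor,\qquad\eta=\frac1{20}\sqrt{\frac{\log k}n}.$$
Taking $N_0$ large makes $k$ as large as we wish and ensures $\eta\le1/8$.

Choose $k$ distinct folded laws as above. Let $M_1,\dots,M_k$ be the corresponding distributions symmetric about $1/2$, and define
$$P^a=\tfrac12M_a+\tfrac14(\mathbf e_0+\mathbf e_1),\qquad Q^a=P^a+\eta(\mathbf e_1-\mathbf e_0).$$
These have means $1/2$ and $1/2+\eta$, and they have the same folded law.

Form $k$ groups of $g=\lfloor K/k\rfloor$ pairs. Pairs in group $a$ have law $P^a$, and leftover pairs have law $P^1$. Each group is independently left *clean* with probability $1/2$. Otherwise one uniformly chosen member is *planted*, meaning that its law becomes $Q^a$. Let $Z$ be the set of planted pairs.

**Proof of (i).** Put $\hat Z=\{i:\hat s_i>(1+\eta)/2\}$. If $\mathrm{WCE}<\eta/2$, then $\hat Z=Z$. Let $\mathcal C$ be the set of pairs in clean groups. For $i$ in group $a$, let $L_i$ be the likelihood ratio of its observed scores under $Q^a$ against $P^a$.

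Planting $i\in\mathcal C$ multiplies the prior probability by $1/g$ and the probability of the transcript by $L_i$. The events $\{i\in Z,\ \hat Z=Z\setminus\{i\}\}$ are disjoint, so
$$1\ge\sum_i\mathbb P\big(i\in Z,\ \hat Z=Z\setminus\{i\}\big)=\mathbb E\Big[\mathbf 1(\hat Z=Z)\,\frac1g\sum_{i\in\mathcal C}L_i\Big].\tag{6}$$

By Chebyshev's inequality, at least $k/4$ groups are clean with probability at least $1-4/k$. In that case $|\mathcal C|\ge K/8$.

Also $\sum_vP^a(v)^2/Q^a(v)\le1+12\eta^2$. Conditioning on one query at a time gives $\mathbb E\prod_{i\in\mathcal C}L_i^{-1}\le e^{12Kn\eta^2}$. So $\prod_{i\in\mathcal C}L_i\ge e^{-12Kn\eta^2}/k$ with probability at least $1-1/k$.

On both events, the AM–GM inequality gives, for $K\ge32$,
$$\frac1g\sum_{i\in\mathcal C}L_i\ge\frac k4\exp\Big(-96n\eta^2-\frac{8\log k}K\Big)\ge\frac{\sqrt k}4.$$
By (6), $\mathbb P(\hat Z=Z)\le4/\sqrt k+5/k\le1/16$.

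**Proof of (ii).** A policy that knows $\nu$ knows which groups contain a planted pair. It first queries every pair $\lfloor n/4\rfloor$ times. It assigns the pair to the *cell* $a$ for which the folded law of $P^a$ is closest, in maximum norm, to the empirical folded law.

These $k$ laws are at least $1/(2q)$ apart. By Hoeffding's inequality, some planted pair enters the wrong cell with probability at most $2km\,e^{-\sqrt n/40}$. This is small because $m\le n^{1/8}$ and $\log k\le n^{1/8}\log n$. Assume from now on that it does not happen.

In each cell that should contain a planted pair, test the members in turn using fresh scores. A test adds up the increments $X-(1+\eta)/2$. It rejects when the sum is at most $-1/\eta$, and accepts when the sum is at least $(\log K)/\eta$. Repeat passes through the cell until a pair is accepted.

Write $\Sigma$ for the running sum. By Hoeffding's lemma, $e^{4\eta\Sigma}$ is a supermartingale for an unplanted pair, and $e^{-4\eta\Sigma}$ is one for a planted pair. The maximal inequality and Wald's identity give the following.

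- An unplanted pair is accepted with probability at most $K^{-4}$. Its test takes at most $4/\eta^2$ queries on average.
- A planted pair is rejected with probability at most $e^{-4}$. Its test takes at most $4\log K/\eta^2$ queries on average.

Each cell therefore needs at most two passes on average. A false acceptance occurs with probability at most $2K^{-3}$. The expected cost of all tests is at most
$$\frac{8(K+k\log K)}{\eta^2}\le\frac{16K}{\eta^2}=\frac{6400\,Kn}{\log k}.$$
Abort the tests if they would exceed $Kn/4$ queries. By Markov's inequality, this has probability at most $25600/\log k$.

Report $1/2+\eta$ for accepted pairs and $1/2$ for all others. The policy has budget $Kn/2$, and its error never exceeds $\eta$. For large $N_0$, its error is zero with probability at least $15/16$. ∎

### C.2 Proof of Theorem 8

**(a)** By Lemma 10, the prior average of $\mathbb E[\mathrm{WCE}]-\mathrm{OPT}(\nu,B/2)$ is at least $15\eta/32-\eta/16\ge\eta/4$. Some instance attains at least this average.

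**(b)** Split the pairs into two halves of size $K'=K/2$.

On the first half, use the prior of Lemma 10 with $K'$ pairs, $8d$ queries per pair and $m-2$ levels. Map its scores affinely onto the interior levels of the rubric. This multiplies $\eta$ by $(m-3)/(m-1)\ge1/2$. Call the result $\eta'$. For large $K$, it has order $\sqrt{m\log d/d}$.

On the second half, put $h=2n-7d\ge d$. Each pair is independently *fair*, meaning uniform on $\{0,1\}$, with probability $p=2^h/K'$. Otherwise it is constantly 0.

*The benchmark.* One query per pair identifies the two halves. Query each pair of the second half $\lfloor h+d/2\rfloor$ more times. Report $1/2$ if it ever returned 1, and 0 otherwise. The expected number of missed fair pairs is at most $2^{-d/2}\le\eta'/16$.

On the first half, run the policy of Lemma 10(ii). The total number of queries is at most
$$K'(2+h+d/2+4d)\le B-Kd.$$
So the prior average of $\mathrm{OPT}(\nu,B-Kd)$ is at most $\eta'/8$.

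*An arbitrary policy.* Let $G$ be the event $\mathrm{WCE}<\eta'/2$. Let $E$ be the event that more than $8dK'$ queries go to the first half. Simulating the second half and truncating at that many queries gives a policy covered by Lemma 10(i). Hence $\mathbb P(G\cap E^c)\le1/16$.

On $G$, thresholding the estimates at $1/4$ identifies the fair pairs within the second half. Making a constant pair fair multiplies the prior probability by $p/(1-p)$. It multiplies the probability of the transcript by $2^{-N_i}$, where $N_i$ is the pair's query count. The argument for (6) gives
$$\mathbb E\Big[\mathbf 1(G)\,p\sum_{i\text{ constant}}2^{-N_i}\Big]\le1.$$

On $E$, the second half receives at most $K'(h-d)$ queries. Let $K''$ be the number of constant pairs. As $K\to\infty$ with $n$ fixed, $K''/K'\to1$ in probability. By convexity, on $E$ and outside an event of probability $o(1)$,
$$p\sum_{i\text{ constant}}2^{-N_i}\ge pK''\,2^{-K'(h-d)/K''}\ge2^{d-1}.$$
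So $\mathbb P(G\cap E)\le2^{1-d}+o(1)\le1/16$.

The expected WCE of the policy under the prior is therefore at least $7\eta'/16$. This exceeds the prior average of the benchmark by at least $\eta'/4$, so the same gap holds on some instance. ∎
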